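\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vx}{\bm{x}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\title{Uniqueness From Random Restarts: A Proof by Three Chords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many random restarts of a solver return one outcome, it becomes more plausible that the solver has no other. Nehzati and Cussen quantify this under a Dirichlet mixture prior with total concentration $\alpha$. After $n$ identical outputs, the posterior probability of multiple outcomes lies between two explicit bounds of order $n^{-\alpha/2}$. We give a shorter proof of their theorem, with the same hypotheses and constants, for every $n\ge1$ and $\alpha>0$. The two bounds and the likelihood they enclose correspond to three consecutive chords of one concave function. Ordering the slopes of these chords proves both bounds at once.
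\end{abstract}

\section{Introduction}

A researcher who cannot prove that a solver has a single terminal outcome will often try many random starting points. If all runs agree, two explanations remain:
\begin{itemize}
\item The observed outcome is the only one.
\item Other outcomes exist, but no run started in their basins of attraction.
\end{itemize}
\citet{nc2026} determine how quickly Bayesian updating moves belief from the second explanation to the first. Their main theorem (Theorem~5.7) bounds the posterior probability of the second explanation from above and below at every sample size. The bounds have the same polynomial order.

Their proof converts a ratio of gamma functions into a product and estimates the product factor by factor. The upper bound takes one logarithmic inequality and a comparison of a sum with an integral. The lower bound takes another logarithmic inequality and another comparison. A separate digamma calculation shows that the likelihood falls as the number of outcomes grows.

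This paper replaces these steps with one observation: the function
\[
x\longmapsto \log\bigl((x+1)(x+2)\cdots(x+n-1)\bigr)
\]
is nondecreasing and concave. Monotonicity orders the likelihoods, and one use of concavity gives both bounds with exactly the original constants.

Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:strategy} describes the idea. Section~\ref{sec:model} sets up the model, and Section~\ref{sec:inference} states and proves the theorem. Sections~\ref{sec:application}--\ref{sec:conclusion} give an example, discuss scope, and conclude. The appendix verifies the two textbook facts that the proof uses.

\section{Related Methods}\label{sec:related}

The model comes from Bayesian work on an unknown number of categories, and the method comes from the classical theory of the gamma function. None of the results cited here is assumed in the proof.

\paragraph{Bayesian Inference on the Number of Outcomes}
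\citet{brk1987} treat multistart output as a multinomial sample with an unknown number of cells. \citet{mh2018} study mixtures with a prior on the number of components, and \citet{fmg2021} let the Dirichlet parameter depend on that number, as it does here. The closest work is \citet{nc2026}, which contains the only earlier proof of the theorem known to us. We keep its starting point, the Dirichlet moment formula, and its closing use of Bayes' rule.

\paragraph{Convexity and Ratios of Gamma Functions}
Comparing a chord with nearby chords of unit length is an old device. It drives the proof of the Bohr--Mollerup theorem in \citet{artin1964}. The inequalities of \citet{wendel1948} and \citet{gautschi1959} are likewise expressions of log-convexity; see \citet{qi2010} for a survey. Our likelihood is also a ratio of beta functions, of the kind bounded by \citet{fr2022} and \citet{dss2025}. Theorem~2.6 of the latter paper gives finer estimates than are needed here, by applying Jensen's inequality to an integral identity and integrating the result.

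\paragraph{Connecting the Two}
We claim neither a new inequality nor a new convexity principle. Our contribution is to recognize that the expressions in the restart theorem are exactly the unit chords of a finite sum of logarithms. The classical device then applies directly, and no theory of special functions is needed.

\section{Statistical Strategy}\label{sec:strategy}

The probability of $n$ identical outputs is a product whose length grows with $n$. Since the goal is a rate in $n$, it is natural to estimate each factor and accumulate the estimates. We instead hold $n$ fixed and vary the Dirichlet parameter.

Shifting that parameter by one has an explicit effect, because all but the end factors cancel. The shift we need, from $\alpha/2$ to $\alpha$, generally has no such cancellation. But it has a unit shift immediately on each side, and concavity places its slope between theirs.

\section{Model}\label{sec:model}

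We use the Mixture of Finite Models prior of \citet{nc2026}. Fix $\alpha>0$. The number $K\in\{1,2,\dots\}$ of reachable terminal outcomes has prior probabilities $\pi_k=\PP(K=k)$. Given $K=k$, the basin sizes are
\[
(s_1,\dots,s_k)\sim\operatorname{Dirichlet}(\alpha/k,\dots,\alpha/k),
\]
with $s_1=1$ when $k=1$. Given the basin sizes, the runs are independent, and each returns outcome $i$ with probability $s_i$.

Let $\vx^*$ be the outcome labeled $1$, and let $H_n(\vx^*)$ be the event that the first $n$ runs all return it. Its likelihood is a standard Dirichlet moment (Lemma~\ref{lem:moment}):
\begin{equation}\label{eq:likelihood}
L_k:=\PP(H_n(\vx^*)\mid K=k)=\EE[s_1^n\mid K=k]
=\frac1k\prod_{j=1}^{n-1}\frac{\alpha/k+j}{\alpha+j}.
\end{equation}
Empty products equal $1$ and empty sums equal $0$, so everything below includes $n=1$.

\section{Inference}\label{sec:inference}

\begin{theorem}[Nehzati and Cussen, Theorem 5.7]\label{thm:main}
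Let $\alpha>0$ and $\pi_1,\pi_2>0$. For every $n\ge1$,
\[
\frac{\pi_2}{2}\left(\frac{\alpha/2}{n-1+\alpha/2}\right)^{\alpha/2}
\le 1-\PP(K=1\mid H_n(\vx^*))
\le \frac{1-\pi_1}{2\pi_1}\left(\frac{1+\alpha}{n+\alpha}\right)^{\alpha/2}.
\]
In particular, $1-\PP(K=1\mid H_n(\vx^*))=\Theta(n^{-\alpha/2})$.
\end{theorem}

\begin{proof}
The function $f(x)=\sum_{j=1}^{n-1}\log(x+j)$ is nondecreasing and concave on $(-1,\infty)$. By \eqref{eq:likelihood}, $kL_k=e^{f(\alpha/k)-f(\alpha)}$, so $1=L_1\ge L_2\ge\cdots$.

Put $a=\alpha/2$. By concavity, the chords of $f$ over the consecutive intervals $[a-1,a]$, $[a,\alpha]$, $[\alpha,\alpha+1]$ have nonincreasing slopes. The first and last slopes telescope, so this reads
\begin{equation}\label{eq:chords}
\log\frac{n-1+a}{a}\;\ge\;-\frac{\log(2L_2)}{a}\;\ge\;\log\frac{n+\alpha}{1+\alpha}.
\end{equation}
Equivalently,
\[
\frac12\left(\frac{a}{n-1+a}\right)^{a}\le L_2\le\frac12\left(\frac{1+\alpha}{n+\alpha}\right)^{a}.
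\]
Bayes' rule now finishes the proof, since the denominator below lies in $[\pi_1,1]$:
\[
\pi_2L_2\;\le\;1-\PP(K=1\mid H_n(\vx^*))
=\frac{\sum_{k\ge2}\pi_kL_k}{\sum_{k\ge1}\pi_kL_k}
\;\le\;\frac{1-\pi_1}{\pi_1}\,L_2.\qedhere
\]
\end{proof}

The proof also explains the form of the bounds. The exponent $\alpha/2$ is the length of the middle interval, which is how far the Dirichlet parameter moves when one outcome becomes two. The lower bound comes from the unit chord on its left, and the upper bound from the unit chord on its right.

\begin{remark}[Any number of outcomes]
For $k\ge2$, take $a=\alpha/k$ instead. The middle interval then has length $\delta_k=\alpha(1-1/k)$, and the same comparison gives
\[
\frac1k\left(\frac{\alpha/k}{n-1+\alpha/k}\right)^{\delta_k}
\le L_k\le
\frac1k\left(\frac{1+\alpha}{n+\alpha}\right)^{\delta_k}.
\]
This recovers the general likelihood bounds in Appendix~C.3 of \citet{nc2026}.
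\end{remark}

\section{Application}\label{sec:application}

Take $\alpha=2$, so that $s_1$ is uniform when $K=2$ and $L_2=1/(n+1)$. The comparison \eqref{eq:chords} becomes
\[
\log n\;\ge\;\log\frac{n+1}{2}\;\ge\;\log\frac{n+2}{3}.
\]
Under the prior $\pi_k=2^{-k}$, the posterior probability of multiple outcomes therefore lies between $1/(8n)$ and $3/(2n+4)$. To bring it down to $0.01$, at least $13$ runs returning $\vx^*$ are necessary, and $148$ suffice.

\section{Limits of the Result}\label{sec:limits}

\subsection{Labeled and Unlabeled Agreement}
As in the original theorem, $H_n(\vx^*)$ names its outcome in advance. One may prefer to condition only on the event that all $n$ runs agree. Given $K=k$, that event has probability $kL_k=e^{f(\alpha/k)-f(\alpha)}$, which also equals $1$ at $k=1$ and is nonincreasing in $k$. The last display of the proof then holds with $kL_k$ in place of $L_k$. Both bounds are multiplied by $2$, and the rate is unchanged.

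\subsection{The Categorical Model}
Theorem~\ref{thm:main} takes independent draws from finitely many outcomes as given. Whether a particular solver fits this description is the subject of separate measurability and finiteness results in \citet{nc2026}. We neither use nor reprove those results.

\section{Conclusion}\label{sec:conclusion}

Both finite-sample bounds on the posterior probability of uniqueness follow from Bayes' rule and the order of three chord slopes. The same comparison covers every $\alpha>0$ and $n\ge1$, and it loses nothing in the constants.

\appendix
\section{Elementary Arguments}

For completeness, we verify the moment formula and the ordering of chord slopes. Both are standard.

\begin{lemma}[Dirichlet moments]\label{lem:moment}
Formula \eqref{eq:likelihood} holds for all $k,n\ge1$.
\end{lemma}
\begin{proof}
For $k=1$ both sides equal $1$. For $k\ge2$, put $b=\alpha/k$ and $m_j=\EE[s_1^j\mid K=k]$. The density of $s_1$ is proportional to $w(s)=s^{b-1}(1-s)^{\alpha-b-1}$. For $j\ge0$, the function $s^{b+j}(1-s)^{\alpha-b}$ vanishes at $0$ and $1$, and its derivative is $\bigl((b+j)s^j-(\alpha+j)s^{j+1}\bigr)w(s)$. Integrating gives $m_{j+1}/m_j=(b+j)/(\alpha+j)$. Multiply over $j=0,\dots,n-1$ and use $m_0=1$.
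\end{proof}

\begin{lemma}[Consecutive chords]
If $f$ is concave on an interval containing $x<y<z$, then
\[
\frac{f(y)-f(x)}{y-x}\ge\frac{f(z)-f(y)}{z-y}.
\]
\end{lemma}
\begin{proof}
This is a rearrangement of $f(y)\ge\frac{z-y}{z-x}f(x)+\frac{y-x}{z-x}f(z)$, the definition of concavity.
\end{proof}

\end{document}
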